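\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{{\rm T}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\bs}{\bar s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Robust Sparsity Learning over Networks:\\ $\Theta(\log(p/n))$ Rounds Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $m$ nodes holds $n$ observations from an $s$-sparse linear model in dimension $p$, with unknown design covariance and heavy-tailed noise. When $n$ is of order $s\log(ep/s)$, existing guarantees for reaching the pooled minimax rate use a number of communication rounds that grows with $m$. We show that this growth can be removed, and that the ratio $p/n$ takes its place. A surrogate median regression method with messages of $O(p)$ numbers attains the pooled rate in $O(\log(2+p/n))$ rounds, for every $m$ and without moment conditions on the noise. Conversely, in the proportional regime $p\asymp n\asymp s$, with $m$ growing at most like a small power of $n$, every protocol with subquadratic communication needs $\Omega(\log(p/n))$ rounds. This holds even for Gaussian data and unlimited local computation.
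\end{abstract}

\section{Introduction}

Learning over a network is useful when the nodes can match the accuracy of the pooled data after a few short exchanges. Consider $m$ nodes with $n$ observations each from the model
\begin{equation}\label{model}
y_i=x_i^\T\beta^*+\epsilon_i,
\end{equation}
where $\beta^*\in\R^p$ has at most $s$ nonzero entries and the noise may have no moments. Write $N=mn$ and $\bs=s\log(ep/s)$. The minimax $\ell_2$ error for the pooled sample is of order $\sqrt{\bs/N}$ \cite{RWY}.

Liu, Mao and Zhang \cite{LMZ} proposed decentralized surrogate median regression (deSMR) for this problem. Their aim was to reach the pooled rate with a constant number of outer iterations, however many nodes there are. They assume $p<n$, and their iteration count has order $\log m/\log\{n/(s^2\log N)\}$. This is bounded under their further conditions $n\ge N^c$ and $s\ll n^{1/3}$. It is unbounded once $m$ outgrows every power of the ratio in the denominator, and the other iterative methods in this area share that feature. This leaves a basic question: \emph{if a node has only just enough data to estimate $\beta^*$ roughly, can the number of rounds be independent of $m$, and what determines it?}

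We show that it can, and that it is determined by the ratio $p/n$ which deSMR assumes to be below one.
\begin{itemize}
\item For every $m$ and every $n\ge C\bs$, the rate $\sqrt{\bs/N}$ is attained in $O(\log(2+p/n))$ rounds (Theorem \ref{upper}). The main tool is a nearly unbiased estimator of the inverse covariance from fewer than $p$ observations. Its variance is large, but averaging over nodes absorbs it.
\item No protocol with subquadratic communication does better in general (Theorem \ref{lower}). Messages may be arbitrary functions of the data and of earlier messages. A constant ratio $p/n=e^{CR}$ already rules out $R$ rounds.
\item In the proportional regime the round complexity is therefore $\Theta(\log(p/n))$ (Corollary \ref{cor}).
\end{itemize}

\subsection{Related Work}

Averaging debiased lasso estimators takes one round, but it restricts $m$ and the design \cite{LLST}. Averaging least squares estimators needs $n>p$ \cite{DS}. The iterative methods of \cite{WKSZ,JLY,FGW} precondition a global gradient with a local Hessian. Their contraction factor is set by the local sample, so their round counts are proportional to $\log m$ when the local problem is fixed. Gradient tracking gives logarithmic iteration counts on general graphs for sparse least squares \cite{MSSC} and for sparse quantile regression \cite{YSZ}.

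On the converse side, \cite{BGMNW} bounds the total number of bits for sparse regression, but not the number of rounds. The multi-round bounds of \cite{AS} concern optimization error and restrict the operations that a node may perform. We know of no published upper or lower bound that identifies the order $\log(p/n)$.

The closest works are \cite{CLMY} and \cite{LMZ}, from which we take the pseudo-response. Smoothing the quantile score is also standard \cite{TBZ}, and our noise condition is that of \cite{dNS}. Corrections for the bias of an inverted sample covariance appear in \cite{DBPM}, through rescaled regularization, and in \cite{NLLM}, through leverage-based weights. They need a sample larger than the effective dimension. We go below that size by extrapolation, in the spirit of the polynomial approximations of \cite{KV}. The lower bound draws on pointer chasing \cite{NW}, on density-restoring partitions and Gaussian mixture decompositions \cite{GPW,Eldan}, and on moment-matching priors \cite{LNS,CL}. We prove the versions that we use.

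Section \ref{sec:method} describes the method and Section \ref{sec:theory} states the results. Section \ref{sec:conc} concludes. The proofs are in the appendices.

\section{Methodology}\label{sec:method}

\subsection{Communication Model}

In one \emph{round}, all nodes simultaneously broadcast messages of prescribed lengths. A message may depend on the sender's data, on all earlier broadcasts, and on shared or private random bits. After the last round a designated node outputs an estimate from its data and the transcript. The \emph{budget} $B$ is the total number of bits sent. One exchange between neighbors in any graph can be simulated by one round, so a lower bound in this model holds for every network.

We write $\mathcal H_s$ for the map that keeps the $s$ entries of largest magnitude, and $|z|_{(s)}=\max_{|S|\le 2s}|z_S|_2$. The design covariance is $\Sigma$, and $\kappa$ is the constant in the assumptions of Section \ref{sec:theory}.

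\subsection{Smoothed Surrogate for the Outer Loop}

Given an iterate $\beta$ and a bandwidth $h\ge1$, put $r_i=y_i-x_i^\T\beta$. Averaging over the observations of a group of nodes, define
\begin{equation}\label{score}
\hat f=\operatorname{avg}\tanh'(r_i/h),\qquad
g=\hat f^{-1}\operatorname{avg}\{x_i\,h\tanh(r_i/h)\}.
\end{equation}
Then $g$ is the negative least squares gradient for the pseudo-responses $x_i^\T\beta+\hat f^{-1}h\tanh(r_i/h)$. These are the deSMR responses with the sign function smoothed, and $g\approx\Sigma(\beta^*-\beta)$. We begin with a \emph{large} bandwidth. This inflates the noise for a while, but it makes the surrogate almost exactly linear even at a rough initial estimate.

\subsection{Extrapolated Resolvents for the Inner Step}

It remains to apply $\Sigma^{-1}$ to $g$. Let $X\in\R^{n\times p}$ be one node's design, let $K=XX^\T/n$, and let $K^\circ$ be $K$ with its diagonal set to zero. Put $\tau_0=C_1(2+p/n)$ for a large constant $C_1$. For $\tau\ge\tau_0$, on the event $\|K\|\le\tau_0/10$, let $\mu\in\R^n$ be the limit of the iteration
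\begin{equation}\label{fix}
\mu\leftarrow\mu+\operatorname{diag}\{(I+K^\circ/\tau+\operatorname{Diag}\mu)^{-1}\}-\mathbf 1
\end{equation}
started at zero. Define
\[
\Lambda_i=\tau(1+\mu_i)-K_{ii},\qquad
G(\tau)=\Big(I+\sum_{i=1}^n\frac{x_ix_i^\T}{n\Lambda_i}\Big)^{-1}.
\]
Off that event set $G(\tau)=0$. The weights make $G(\tau)$ nearly unbiased for $(I+\Sigma/\tau)^{-1}$.

This works only for $\tau\ge\tau_0$, so we extrapolate. For an integer $t\ge1$ let $\tau_l=\tau_0(1+l/t)$, and define $\omega_1,\dots,\omega_t$ by partial fractions:
\begin{equation}\label{pf}
\chi(\lambda)=\frac{(1-\lambda/\kappa)^t}{\prod_{l=1}^t(1+\lambda/\tau_l)},\qquad
\frac{1-\chi(\lambda)}{\lambda}=\sum_{l=1}^t\frac{\omega_l}{1+\lambda/\tau_l}.
\end{equation}
The node's estimate of $\Sigma^{-1}$ is $\widehat\Omega=\sum_l\omega_lG(\tau_l)$. We use one of two inner solvers.

\emph{Solver E (extrapolation).} A group of nodes broadcasts the vectors $\widehat\Omega g$, with $t=\lfloor\log m/\{24\log(33\tau_0)\}\rfloor$. The output is $\beta$ plus their average.

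\emph{Solver L (local).} Node 1 broadcasts a minimizer over $b$ of
\[
|b|_1/\sqrt s+24\kappa\,|\widehat\Sigma(b-\beta)-g|_{(s)} .
\]
If $m\le n^2$, then $\widehat\Sigma$ is the sample second moment of its own $n'=n$ covariate vectors. If $m>n^2$, each node broadcasts one covariate vector at the start, and $\widehat\Sigma$ is formed from these $n'=m$ vectors. This solver is a variant of the usual local preconditioning \cite{WKSZ,CLMY}.

\begin{algorithm}[H]
\caption{Extrapolated surrogate median regression}\label{alg}
\begin{algorithmic}[1]
\REQUIRE An even number $I$ of iterations and a solver, chosen as in Appendix \ref{app:upper}.
\STATE Node 1 minimizes $n^{-1}\sum_i\log\cosh(y_i-x_i^\T b)+\lambda|b|_1$ on its data, with $\lambda=C\sqrt{\bs/(sn)}$. It applies $\mathcal H_s$ and broadcasts the result $\beta_0$.
\FOR{$i=1,\dots,I$}
\STATE Take two unused groups of $\lfloor m/\{4(I-i+1)^2\}\rfloor$ nodes each, excluding node 1.
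\STATE Set $h=m^{1/8}$ if $i\le I/2$, and $h=1$ otherwise.
\STATE The first group broadcasts its local averages in \eqref{score} at $\beta=\beta_{i-1}$.
\STATE Run the solver, using the second group for Solver E. Let $\beta_i$ be $\mathcal H_s$ of its output.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rem}
For $m\le n^2$ the algorithm uses only sums of messages. On a connected graph, each round can then be carried out along a spanning tree in a number of neighbor exchanges proportional to the diameter, with $O(p)$ numbers per edge.
\end{rem}

\section{Theoretical Results}\label{sec:theory}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Constants $c,C$ may change from line to line. They depend only on $\kappa$ in the upper bounds and are absolute in the lower bound.

\subsection{Technical Assumptions}

Fix $\kappa\ge3$.
\begin{assum}\label{a1}
The covariates are i.i.d.\ and centered, $\|u^\T x\|_{\psi_2}\le\kappa$ for all unit vectors $u$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
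\end{assum}
\begin{assum}\label{a2}
The $\epsilon_i$ are independent of each other and of the covariates, and $\PP(|\epsilon_i|\le1)\ge1/\kappa$.
\end{assum}
The noise law may differ between observations, and it needs no density, symmetry or moments. No irrepresentable condition is used. Unlike \cite{LMZ}, we take the design law to be the same at all nodes.

\subsection{Accuracy of the Inner Step}

\begin{prop}\label{inv}
Under Assumption \ref{a1}, the iteration \eqref{fix} converges geometrically, and
\[
\|\widehat\Omega\|\le(33\tau_0)^t,\qquad
\|\E\widehat\Omega-(I-\chi(\Sigma))\Sigma^{-1}\|\le Cn^{-1/3}(33\tau_0)^t,\qquad
\|\chi(\Sigma)\|\le e^{-t/\kappa^2}.
\]
\end{prop}

A network can afford $(33\tau_0)^t=m^{c}$. One inner step then contracts the error by $m^{-c/\log(2+p/n)}$, which improves as the network grows.

\subsection{Statistical Properties of the Estimator}

\begin{thm}\label{upper}
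Let Assumptions \ref{a1} and \ref{a2} hold, and let $n\ge C\bs$. For every $m$, Algorithm \ref{alg} uses at most
\[
C\Big(1+\min\Big\{\log(2+p/n),\ \frac{\log m}{\log(n/\bs)}\Big\}\Big)
\]
rounds, with $O(p)$ numbers per node in each round, and with probability at least $0.9$,
\[
|\beta_I-\beta^*|_2\le C\sqrt{\frac{s\log(ep/s)}{N}}.
\]
If $|\beta^*|_2\le N$, then $O(\log(Np))$ bits per number suffice.
\end{thm}

\subsection{A Lower Bound for Arbitrary Protocols}

\begin{thm}\label{lower}
There is an absolute constant $C_0$ with the following property. Let $R\ge1$ and $L\ge2$ be integers, let $1\le s\le n$ and $p\ge Ln$, and put
\[
T=\frac{\log m}{\log L}+\log\frac{Ln}{s}.
\]
Suppose that $C_0RT\le\log m$ and $n\ge m^{60R}$. For every $R$-round protocol with budget $B\le n^2m^{-60R}$, there is a model \eqref{model} under which, with probability at least $0.9$,
\[
|\widehat\beta-\beta^*|_2\ge e^{-C_0RT/4}\ge m^{-1/4}.
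\]
In this model $\beta^*$ is $s$-sparse with $|\beta^*|_2\le1$, the covariates are i.i.d.\ $N(0,\Sigma)$ with $I\preceq\Sigma\preceq2I$, and the noise is i.i.d.\ centered Gaussian with variance in $[1/2,1]$.
\end{thm}

For $n\ge\bs$ the pooled rate is at most $m^{-1/2}$, so such a protocol misses it by a factor of at least $m^{1/4}$.

\begin{cor}\label{cor}
Fix an integer $L\ge2$. Let $p=Ln$ and $s=\lfloor\sigma n\rfloor$, where $\sigma>0$ is fixed and small enough that $n\ge C\bs$. Let $m,n\to\infty$ with $m\le n^{c/\log L}$. Let $R^*$ be the least number of rounds in which protocols of budget $p^{3/2}$ attain error $O(\sqrt{\bs/N})$ with probability $0.9$, uniformly over models satisfying Assumptions \ref{a1} and \ref{a2} and $|\beta^*|_2\le1$. Then
\[
c\log L\le R^*\le C\log L .
\]
The budget may be replaced by $p^{2-\nu}$ for any fixed $\nu\in(0,1/2]$, provided $m\le n^{c\nu/\log L}$.
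\end{cor}
\begin{proof}
The upper bound is Theorem \ref{upper}. For $1\le R\le\log L/(2C_0)$ we have $C_0RT\le\frac12\log m+O(1)$, so all conditions of Theorem \ref{lower} eventually hold. Zero rounds do not suffice, by the minimax bound for $n$ observations \cite{RWY}.
\end{proof}

Outside the proportional regime, the choice $L=\lceil e^{4C_0R}\rceil$ meets the conditions $p\ge Ln$ and $C_0RT\le\log m$ whenever
\begin{equation}\label{range}
R\le c\min\Big\{\log\frac pn,\ \frac{\log m}{\log(en/s)},\ \sqrt{\log m}\Big\}.
\end{equation}

The hard covariance links a chain of hidden dense directions $v_0,\dots,v_D$, and $\beta^*$ has a component along each. A node loses a power of $L$ in correlation at each link that it follows. Averaging over $m$ nodes therefore gains only about $\log m/\log L$ links per round. The difficulty is that a sparse $\beta^*$ could give the chain away. We prevent this by matching moments, so that the sparsification at each link is masked by an earlier link.

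\section{Conclusion}\label{sec:conc}

Robust sparse regression can reach the pooled rate in a number of rounds that does not depend on the size of the network. In the proportional regime that number has order $\log(p/n)$.

Our lower bound does not cover every regime. It is limited by the last term of \eqref{range}, and it admits messages of length $p$ only when $p\ll n^2$. Some bound on $m$ in terms of $n$ is unavoidable, since Algorithm \ref{alg} takes $O(1)$ rounds when $m>n^2$. We also do not know whether the count can be independent of $m$ when the design covariances differ between nodes.

\appendix
\section{Proofs of the Upper Bounds}

We use standard concentration bounds for sub-Gaussian vectors and matrices, and the symmetrization and contraction inequalities \cite{Ver}.

\subsection{Proof of Proposition \ref{inv}}

\emph{The fixed point.} For large $C_1$, the event $\mathcal A=\{\|K\|\le\tau_0/10\}$ fails with probability at most $2e^{-n}$. On $\mathcal A$, for $|\mu|_\infty\le1/10$, the matrix $M=K^\circ/\tau+\operatorname{Diag}\mu$ has $\|M\|\le1/5$. The map \eqref{fix} equals $\operatorname{diag}\sum_{i\ge2}(-M)^i$. This series has norm at most $1/20$ and is $9/16$-Lipschitz in the Frobenius norm. Hence \eqref{fix} is an $\ell_2$ contraction of the cube $|\mu|_\infty\le1/10$.

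At the fixed point, $\Lambda_i\in[0.8\tau,1.1\tau]$, so $G=G(\tau)$ has $\|G\|\le1$. Also, every diagonal entry of $(\operatorname{Diag}\Lambda+K)^{-1}$ equals $1/\tau$. Let $G_{-i}$ be $G$ with the $i$th summand omitted. The Schur complement and Woodbury formulas give $\Lambda_i+x_i^\T G_{-i}x_i/n=\tau$. Thus $Gx_i/\Lambda_i=G_{-i}x_i/\tau$, and $I=G+(n\tau)^{-1}\sum_iG_{-i}x_ix_i^\T$ on $\mathcal A$. By exchangeability,
\begin{equation}\label{loo}
\PP(\mathcal A)I=\E G+\tau^{-1}\E[1_{\mathcal A}G_{-n}x_nx_n^\T].
\end{equation}

\emph{Removing one observation.} A tilde denotes the same construction from the first $n-1$ rows, still normalized by $n$. Then $\widetilde{\mathcal A}\supset\mathcal A$, and $\widetilde G$ is independent of $x_n$. Put
\[
z=(I+\widetilde M)^{-1}\widetilde Xx_n/(n\tau).
\]
By block inversion, one application of \eqref{fix} to $(\widetilde\mu,\mu_n)$ moves coordinate $j<n$ by at most $Cz_j^2$. With $\mu_n$ frozen, \eqref{fix} is a contraction in the other coordinates, with fixed point $\mu_{<n}$. So on $\mathcal A$,
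\[
\Delta:=|\mu_{<n}-\widetilde\mu|_2\le C\Big(\sum_jz_j^4\Big)^{1/2}.
\]
Given $\widetilde X$, each $z_j$ has $\psi_2$ norm at most $C/\sqrt n$. Hence $\|1_{\mathcal A}\Delta\|_{L^4}\le C/\sqrt n$.

The resolvent identity reads
\[
G_{-n}-\widetilde G=n^{-1}G_{-n}\widetilde X^\T\operatorname{Diag}(\widetilde\Lambda^{-1}-\Lambda_{<n}^{-1})\widetilde X\widetilde G .
\]
It gives $\|G_{-n}-\widetilde G\|\le C\Delta$ and, for a unit vector $a$,
\[
|a^\T(G_{-n}-\widetilde G)x_n|\le C\Delta\,|\widetilde X\widetilde Gx_n|_\infty/\sqrt{n\tau}.
\]
Given $\widetilde X$, the coordinates of $\widetilde X\widetilde Gx_n$ have $\psi_2$ norm at most $C\sqrt{n\tau}$. The last display therefore has $L^2$ norm at most $C\sqrt{\log n/n}$ on $\mathcal A$. In particular, $1_{\mathcal A}a^\T G_{-n}x_n$ is bounded in $L^2$. So $1_{\mathcal A}(G_{-n}-G)=1_{\mathcal A}G_{-n}x_nx_n^\T G_{-n}/(n\tau)$ has expectation of norm $O(1/n)$.

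We may thus replace both $G$ and $1_{\mathcal A}G_{-n}$ by $\widetilde G$ in \eqref{loo}, at a cost $O(n^{-1/3})$. Since $\E[\widetilde Gx_nx_n^\T]=(\E\widetilde G)\Sigma$, we obtain
\[
\|\E G(\tau)-(I+\Sigma/\tau)^{-1}\|\le Cn^{-1/3}.
\]

\emph{Extrapolation.} Taking residues in \eqref{pf} gives
\[
\omega_l=\tau_l^{-1}(1+\tau_l/\kappa)^t\prod_{l'\ne l}(1-\tau_l/\tau_{l'})^{-1}.
\]
Since $|1-\tau_l/\tau_{l'}|\ge|l-l'|/(2t)$, we have
\[
\sum_l|\omega_l|\le(3\tau_0)^t(4t)^{t-1}/(t-1)!\le(33\tau_0)^t .
\]
This proves the first two claims. The third holds because $0\le\chi\le(1-\kappa^{-2})^t$ on $[1/\kappa,\kappa]$. \qed

\subsection{Proof of Theorem \ref{upper}}\label{app:upper}

Put $|z|_*=|z|_2+|z|_1/\sqrt s$. We use two elementary facts:
\[
u^\T z\le|u|_{(s)}|z|_*,\qquad |\mathcal H_s(b)-\beta^*|_2\le2|b-\beta^*|_{(s)} .
\]
The first follows by sorting $z$ into blocks of size $s$. The second follows by restricting $b$ to the union of the two supports.

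\emph{Step 1: the initial estimator.} By convexity, $\E x=0$ and the two assumptions, the population excess loss at $\beta^*+z$ is at least $c|z|_2^2$ for $|z|_2\le1$. Let $r=C'\sqrt{\bs/n}\le1/2$ and $\mathcal K=\{|z|_2\le r,\ |z|_1\le4\sqrt s\,r\}$. By symmetrization, contraction and Markov's inequality, the empirical excess loss is within $\lambda\sqrt s\,r$ of its mean on $\mathcal K$ with probability $0.98$. The penalty changes by at least $\lambda(|z|_1-2\sqrt s|z|_2)$. For large $C'$, the penalized objective is therefore larger on both parts of the boundary of $\mathcal K$ than at $z=0$. By convexity its minimizers lie in $\beta^*+\mathcal K$, and $|\beta_0-\beta^*|_2\le2r\le1$.

For bounded $m$ this proves the theorem with $I=0$. From now on $m$ is large, and our choice will satisfy $I\le C\log m$.

\emph{Step 2: the surrogate.} Consider iteration $i$ and condition on the data used earlier. Put $\iota=I-i+1$ and $\delta=\beta^*-\beta_{i-1}$, and suppose that
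\begin{equation}\label{basin}
|\delta|_2\le hm^{-1/8}.
\end{equation}
When $m>n^2$, each node omits from \eqref{score} the observation whose covariate it broadcast, so the observations used are fresh in all cases.

Let $f=\operatorname{avg}\E\tanh'(\epsilon_i/h)$, which is at least $c$. By Taylor's theorem and $\E x=0$, the vector average in \eqref{score} has mean $f\Sigma\delta+O(|\delta|_2^2/h)$ in $\ell_2$. Likewise $|\E\hat f-f|\le C|\delta|_2/h$. By Hoeffding's inequality for $\hat f$, with probability at least $1-m^{-1/2}$,
\begin{equation}\label{gexp}
g=\Sigma\delta+b+\xi/\hat f,\qquad |b|_2\le Cm^{-1/8}|\delta|_2,\qquad\hat f\ge c .
\end{equation}
Here $\xi$ is centered and sub-Gaussian with norm at most $Ch\iota/\sqrt N$. With probability at least $1-0.01\cdot2^{-\iota}$,
\[
|\xi|_{(s)}+|(I-\chi(\Sigma))\Sigma^{-1}\xi|_{(s)}\le Ch\iota^2\sqrt{\bs/N},\qquad
|\xi|_2\le Ch\iota^2\sqrt{p/N}.
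\]

\emph{Step 3: the solvers.} We show that
\begin{equation}\label{step}
|\beta_i-\beta^*|_2\le\vartheta|\delta|_2+Ch\iota^2\sqrt{\bs/N}.
\end{equation}

For Solver L, with probability $0.99$ we have $|(\widehat\Sigma-\Sigma)z|_{(s)}\le C\sqrt{\bs/n'}\,|z|_*$ for all $z$. This single event serves all iterations. Let $z$ be the output minus $\beta^*$, and let $e=|\widehat\Sigma\delta-g|_{(s)}$. Comparing the objective with its value at $\beta^*$ gives
\[
|z|_1/\sqrt s-2|z|_2+24\kappa|\widehat\Sigma z|_{(s)}\le48\kappa e.
\]
Suppose that $|z|_2>48\kappa e$. Then $|z|_*\le4|z|_2$, so $z^\T\widehat\Sigma z\ge|z|_2^2/(2\kappa)$ and $|\widehat\Sigma z|_{(s)}\ge|z|_2/(8\kappa)$. The left side above is then at least $|z|_2$, a contradiction. Hence $|z|_2\le48\kappa e$, and \eqref{gexp} gives \eqref{step} with
\[
\vartheta_L=C(\sqrt{\bs/n'}+m^{-1/8})\le\min(n'/\bs,m)^{-1/16}\le1/2 .
\]

Call Solver E \emph{available} if $m\le n^2$, $n/\bs\le m^{1/8}$ and $2+p/n\le m^{c_1}$, where $c_1\le1/8$ is a small constant. We have $(33\tau_0)^t\le m^{1/24}$, and the group has at least $m^{5/6}$ nodes. By Proposition \ref{inv} and Chebyshev's inequality, with probability at least $1-m^{-1/2}$ the averaged message is within $Cm^{-1/8}|g|_2$ of $(I-\chi(\Sigma))\Sigma^{-1}g$. Availability gives $m^{-1/8}\sqrt p\le\sqrt{\bs}$. So \eqref{step} holds with
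\[
\vartheta_E=C(e^{-t/\kappa^2}+m^{-1/8})\le e^{-t/(2\kappa^2)},
\]
where the last inequality holds because a small $c_1$ makes $t$ large.

\emph{Step 4: iteration.} Use Solver E if it is available and $\vartheta_E<\vartheta_L$. Otherwise use Solver L. Let $I$ be the least even integer with $\vartheta^{I/2}\le m^{-1/2}$. The bound on $\vartheta_L$ gives $I\le C\{1+\log m/\log(n/\bs)\}$. We also have $I\le C\log(2+p/n)$ in every case:
\begin{itemize}
\item if Solver E is available, then $I\le C\log m/t$;
\item if $m>n^2$ or $n/\bs>m^{1/8}$, then $I\le C$;
\item if $2+p/n>m^{c_1}$, then $I\le C\log m\le C\log(2+p/n)$.
\end{itemize}

By induction using \eqref{step}, the error stays below $1$ during the first half. At $i=I/2$ it is at most $m^{-1/2}+CI^2m^{-3/8}\le m^{-1/8}$, and it stays below $m^{-1/8}$ afterwards. So \eqref{basin} always holds. Unrolling \eqref{step},
\[
|\beta_I-\beta^*|_2\le C\sqrt{\bs/N}\Big(1+I^3m^{-3/8}+\sum_{\iota\ge1}\iota^22^{1-\iota}\Big)\le C\sqrt{\bs/N}.
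\]
The failure probabilities sum to less than $0.1$, and there are $2I+1$ rounds. Finally, all messages are polynomially bounded on these events when $|\beta^*|_2\le N$. Rounding them to precision $(Np)^{-C}$ adds a negligible term to \eqref{step}. \qed

\section{Proof of Theorem \ref{lower}}

Notation introduced in this appendix is local to it. Since $T\ge2\sqrt{\log m}$ and $T\ge\log m/\log L$, a large $C_0$ makes both $m$ and $L$ large. Set
\begin{gather*}
d=Ln,\quad \rho=L^{-1/2},\quad w=1/40,\quad \eta=m^{-15R},\quad q=m^2,\quad \ell=\lceil\log m\rceil,\\
M=\lceil2\log(1/\eta)\rceil,\quad \alpha=\frac{s}{4\ell d},\quad K=\frac{12(M\ell)^5}{\alpha},\quad t=\Big\lceil\frac{20\log m}{\log L}\Big\rceil .
\end{gather*}
Let $J$ be the least integer with $J\ge1+\log K$ and $J\equiv2\pmod 4$, and let $D=(2R+1)(t+J+1)$. Then $\log K\le CT$ and $D\le CRT$. For large $C_0$ this gives $D<\ell$, $K\le m$, $\eta\le\alpha$ and $s\ge n/m$. The hypotheses say that $n\ge\eta^{-4}$ and $B\le\eta^4n^2$.

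\subsection{Sparsification with Matching Moments}

\begin{lem}\label{sparse}
For $0\le k\le D$ there are Markov kernels $z\mapsto S_k(z)$ on $\R$ with the following properties, where $u_k(z)=S_k(z)-z$.
\begin{enumerate}
\item[(a)] $\E u_k(z)=0$ and $|u_k(z)|\le K$ for all $z$. For $|z|\le M$, $\PP(S_k(z)\neq0)=\alpha$.
\item[(b)] Let $k'<k$, $|\delta|\le1/(3K)$, $|r|\le M/2$ and $\zeta\sim N(0,1/2)$, with all draws independent. The laws of $u_{k'}(r+\zeta)+\delta u_k(z)$, for $z\in\R$, all dominate one common measure of mass $1-\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $U$ be the uniform law on $[-K/2,K/2]$, with orthonormal polynomials $P_i$. On that interval $|P_i|\le\sqrt{2i+1}$. Let $S^\circ\sim(1-\alpha)\delta_0+\alpha U$. For $|z|>M$ put $S_k(z)=S^\circ+z$. For $|z|\le M$ give $S_k(z)$ the following density with respect to $\delta_0+U$:
\[
f_k(0|z)=1-\alpha,\qquad
f_k(y|z)=\alpha+\sum_{i=1}^{(k+1)M}\E[P_i(S^\circ+z)-P_i(S^\circ)]\,P_i(y)\quad(y\ne0).
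\]
The degrees are at most $M\ell$. Taylor's formula and Markov's inequality for derivatives of polynomials give $|P_i(y+z)-P_i(y)|\le4(M\ell)^2\sqrt{2i+1}\,|z|/K$ on the interval. The sum is therefore at most $12(M\ell)^4|z|/K\le\alpha$ in absolute value. So $f_k(\cdot|z)$ is a probability density, and it is at most twice the density $f^\circ$ of $S^\circ$.

By construction, $S_k(z)$ and $S^\circ+z$ have the same moments up to order $(k+1)M$. Hence, for every $z$, so do $u_k(z)$ and $S^\circ$. This proves (a).

For (b), write $u=u_k(z)$, $S=S_{k'}(r+\zeta)$ and $Y=r+\zeta-\delta u$. The variable in question is $S-Y$. Let $\varphi$ be the density of $\zeta$. On $|y-r|\le M/4$, the pair $(S,Y)$ has density
\[
F_z(a,y)=\E_u\big[\varphi(y-r+\delta u)\,f_{k'}(a\,|\,y+\delta u)\big].
\]
Replace $\varphi$ by its Taylor polynomial of degree $M$ in $\delta u$. The integrand becomes a polynomial in $u$ of degree at most $(k'+2)M\le(k+1)M$. Its expectation $F(a,y)$ therefore does not depend on $z$. Cauchy's estimate gives $|\varphi^{(i)}|\le2\,i!$, so $|F_z-F|\le4\cdot3^{-M-1}f^\circ(a)$. Thus every $F_z$ dominates $(F-4\cdot3^{-M-1}f^\circ)_+$. The mass of this function is at least
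\[
1-\PP(|\zeta|>M/4-1)-2M3^{-M}\ge1-\eta. \qedhere
\]
\end{proof}

\subsection{The Hard Instance}

Let $v_0,\dots,v_D$ be independent $N(0,I_d)$ vectors. Apply the $k$th kernel independently to the coordinates of $v_k$, and call the result $S_k=v_k+u_k$. Define
\[
A=\frac1d\sum_{l=0}^{D-1}v_lv_{l+1}^\T,\qquad \Sigma_0=8I+(I+wA)^\T(I+wA).
\]
We call the $l$th summand of $A$ \emph{link} $l$. Let $c_0=1$, $c_{D+1}=0$, and
\[
(9+w^2)c_k+w(c_{k-1}+c_{k+1})=0\qquad(1\le k\le D).
\]
Backward induction shows that $-c_k/c_{k-1}\in[w/10,w/9]$ for $1\le k\le D$. Put $\theta=\sum_kc_kS_k$ and $\gamma=1/(20K\sqrt d)$.

An observation is generated by
\begin{equation}\label{true}
y\sim N(0,1),\qquad x\mid y\sim N(\gamma y\Sigma_0\theta,\ \Sigma_0).
\end{equation}
We append $p-d$ independent $N(0,8)$ covariates with zero coefficients. This is a Gaussian linear model with
\[
\beta^*=\frac{\gamma\theta}{1+\gamma^2\theta^\T\Sigma_0\theta},\qquad
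\operatorname{Var}(\epsilon)=\frac1{1+\gamma^2\theta^\T\Sigma_0\theta}.
\]

Call the parameters \emph{regular} if, for all $k$ and $l$,
\begin{equation}\label{reg}
|\ip{v_k}{v_l}/d-1_{k=l}|\le\eta,\qquad |\theta|_0\le s,\qquad |\ip\theta{v_D}|\ge|c_D|d/2 .
\end{equation}
The coordinates are independent, $\E|\theta|_0\le\ell d(\alpha+\eta)\le s/2$, and $\E\ip\theta{v_D}=c_Dd$ with $|c_D|\ge1/m$. By Bernstein's inequality, regularity fails with probability at most $e^{-2q}$. For regular parameters, $\|A\|\le2$ and $|\gamma\theta|_2\le1/5$. The covariance of $x$ then has spectrum in $[8,14]$, and the noise variance lies in $[1/2,1]$. Dividing $x$ by $\sqrt8$ gives a model of the stated form and only enlarges estimation errors. So it suffices to work with \eqref{true}.

The \emph{ideal model} replaces $\Sigma_0\theta$ in \eqref{true} by
\begin{equation}\label{ideal}
g=9\sum_{k=0}^Dc_ku_k+(9+wc_1)v_0 ,
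\end{equation}
and keeps the same target $\beta^*$. To compare the two models, write $A=VPV^\T/d$, where $V=(v_0,\dots,v_D)$ and $P$ is the shift matrix. The recurrence for $c=(c_0,\dots,c_D)$ gives
\begin{align*}
g&=9\theta+V\{w(P+P^\T)+w^2P^\T P\}c,\\
\Sigma_0\theta&=9\theta+V\{w(P+P^\T)+w^2P^\T(V^\T V/d)P\}V^\T\theta/d .
\end{align*}
The entries of $V^\T V/d-I$ and $V^\T\theta/d-c$ are centered averages of $d$ independent terms. Their $L^6$ norms are $O(d^{-1/2})$ and $O(Kd^{-1/2})$, respectively. Hence $\E|\Sigma_0\theta-g|_2^2\le C\ell^CK^2$. The joint laws of parameters and data therefore satisfy
\begin{equation}\label{kl}
\mathrm{KL}(\text{true}\,\|\,\text{ideal})\le mn\gamma^2\E|\Sigma_0\theta-g|_2^2\le Cm\ell^C .
\end{equation}

Until the last step we work in the ideal model. We fix the responses, the appended covariates and the protocol's random bits, all of which are independent of the remaining variables. We also give $g$ to every node.

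\subsection{What a Short Transcript Reveals}

Let $\mathcal N_\Delta$ be the law of $\Delta+Z$, where $Z\in\R^{4n\times d}$ has independent standard normal entries. Let $\mathcal C=\{W:\|W\|\le3\sqrt d\}$.

\begin{lem}\label{decomp}
Every Borel set $E\subset\mathcal C$ can be partitioned into a remainder of $\mathcal N_0$-measure at most $e^{-\eta^3d^2}$ and finitely many cells. Each cell $E'$ has a matrix $H\in\mathcal C$ with $\|H\|_F\le2\eta d$ such that, for all $\Delta$,
\[
\mathcal N_\Delta(E')\le Cd^2\,\mathcal N_0(E')\exp\{2|\ip H\Delta|+\eta\|\Delta\|_F^2/2\}.
\]
\end{lem}

\begin{proof}
Suppose that $\mathcal N_0(E)>e^{-\eta^3d^2}$, and put $F(H)=\log\mathcal N_H(E)-\eta\|H\|_F^2/2$. Projecting $H$ onto the convex set $\mathcal C$ moves it no farther from $0$ or from any point of $E$, so it does not decrease $F$. Take the first $H$ in a fixed countable dense subset of $\mathcal C$ with $F(H)\ge\sup F-1$. This choice is measurable in any parameters on which $E$ depends. Comparison with $F(0)$ gives $\|H\|_F\le2\eta d$. Comparison with $F(H+\Delta)$ gives
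\[
\mathcal N_{H+\Delta}(E)\le\mathcal N_H(E)\exp\{1+\eta\ip H\Delta+\eta\|\Delta\|_F^2/2\}.
\]

Cut $E$ into at most $19d^2$ slices, on each of which $\ip HW$ varies by at most one. Let $E'$ be a slice of largest $\mathcal N_H$-measure. Write $p_H=d\mathcal N_H/d\mathcal N_0$, so that $p_H\in[a,ea]$ on $E'$ for some $a>0$. Since $p_Hp_\Delta=e^{\ip H\Delta}p_{H+\Delta}$,
\[
\mathcal N_\Delta(E')\le a^{-1}e^{\ip H\Delta}\mathcal N_{H+\Delta}(E),\qquad
\mathcal N_H(E)\le19d^2ea\,\mathcal N_0(E').
\]
These three inequalities give the claim for $E'$. Remove $E'$ and repeat. The process stops, because $\mathcal N_H(E)\ge e^{-\eta^3d^2-1}$ and $a\le e^{9d^2}$ bound $\mathcal N_0(E')$ from below.
\end{proof}

\subsection{Views and Overlaps}

For each node take independent standard Gaussian $n\times d$ matrices $\Xi$ and $Z^\chi$, where $\chi$ ranges over eight colors. Given a \emph{split} $\tau\in\{0,\dots,D\}$, assign to link $l$ the color $(l\bmod4,\ 1_{l\ge\tau})$. Put
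\[
a_l=\frac{\Xi v_l}{\sqrt d},\qquad
Y^\chi=\frac w{\sqrt d}\sum_{l\text{ of color }\chi}a_lv_{l+1}^\T+Z^\chi .
\]
The matrix $\Xi+\sum_\chi Y^\chi$ does not depend on $\tau$, and its rows are independent $N(0,\Sigma_0)$ given the parameters. We use it to generate the node's data. The \emph{view} $(j,\tau)$ is the collection $(\Xi,(Y^\chi)_\chi)$ of node $j$ at split $\tau$. Together with $g$, it determines the node's data.

Let $\Pi_r$ be the transcript of the first $r$ rounds. In a view, stack the four matrices carrying the links $l\ge\tau$ as $W=\Delta+Z$, where $Z$ is the stacked noise. Fix $g$ and the rest of the view. For each possible transcript $\pi$, let $E(\pi)$ be the set of $W\in\mathcal C$ for which the node sends its part of $\pi$ in rounds $1,\dots,r$, given the preceding parts of $\pi$. Partition each $E(\pi)$ by Lemma \ref{decomp}.

The set $E(\Pi_r)$ involves the last round only through the node's own message. Consequently,
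\begin{equation}\label{meas}
\text{the matrix $H$ of the cell containing $W$ is a function of $g$, $\Pi_{r-1}$ and the view.}
\end{equation}

Let $\mathcal E$ be the event that the parameters are regular and that the following hold for all views, colors, indices and rounds:
\begin{itemize}
\item $\|\Xi\|\le3\sqrt d$, the stack of all $Y^\chi$ has norm at most $3\sqrt d$, and $\|\Delta\|_F^2\le\ell d$;
\item $\|Y^\chi\Xi^\T\|\le C\rho d$ and $|\ip{a_k}{a_l}/d-\rho^21_{k=l}|\le\eta$;
\item $W$ is not in the remainder of $E(\Pi_r)$.
\end{itemize}
The first two items follow from Gaussian matrix and Bernstein bounds. In particular, $\|Z^\chi\Xi^\T\|\le C\sqrt{nd}$, and the signal part of $Y^\chi\Xi^\T$ is $w\sum a_la_{l+1}^\T$, which has norm $O(n)$. For the third item, Cauchy--Schwarz bounds the conditional failure probability, when $\|\Delta\|_F^2\le\ell d$, by $2^B\exp\{(\ell d-\eta^3d^2)/2\}$. Union bounds give $\PP(\mathcal E^c)\le e^{-q}$.

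Call a matrix $Q$ \emph{thin} if $\|Q\|\le1$ and $\|Q\|_F^2\le\eta d$. For a fixed view and round $r$, define the \emph{overlap} of a random vector $z$ by
\[
\ov(z)=d^{-1/2}\sup_Q\big\|1_{\mathcal E}|Qz|_2\big\|_{L^q}.
\]
The supremum is over thin matrices that are functions of $g$, $\Pi_r$ and the view. The overlap is subadditive, and $\ov(z)\le a$ if $|z|_2\le a\sqrt d$ on $\mathcal E$. If $U$ is a function of the view with $\|U\|\le a$ on $\mathcal E$, then $\ov(Uz)\le a\ov(z)$.

Let $\Phi_r(k)$ be the maximum of $\ov(v_l)$ at round $r$, over all views and all $l\ge k$. Set $\Phi_{-1}=0$. Always $\Phi_r(k)\le2$.

\subsection{The Innovations Are Unpredictable}

Fix a view. Let $Y_l$ be the matrix carrying link $l$, and let $Z_l$ be its noise. A bar denotes division by $\sqrt d$. For $k\ge1$, given the view and $(v_l)_{l\ne k}$, the vector $v_k$ is Gaussian with precision
\[
\Gamma_k=(1+w^2|a_{k-1}|_2^2/d)I+w^2(|v_{k+1}|_2^2/d)\,\bar\Xi^\T\bar\Xi .
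\]
The negative gradient of its conditional log density is the \emph{innovation}
\begin{equation}\label{innov}
\xi_k=v_k-w\bar Z_{k-1}^\T a_{k-1}-w\bar\Xi^\T\bar Z_kv_{k+1},
\end{equation}
which is conditionally $N(0,\Gamma_k)$. For $k=D$ the terms containing $v_{k+1}$ are absent. On $\mathcal E$ we have $I\preceq\Gamma_k\preceq2I$.

\begin{lem}\label{lem:innov}
For $J<k\le D$, at round $r$ and for every view,
\[
\ov(\xi_k)\le C\sqrt{m\ell}\,\{\Phi_{r-1}(k-J-1)+\sqrt\eta\}.
\]
\end{lem}

\begin{proof}
Let the view belong to node $j$, and put $k'=k-J$.

\emph{Step 1: the effect of $g$.} Let $\mathcal G$ be generated by the view and by $(v_l,u_l)$ for $l\notin\{k,k'\}$. Work on the $\mathcal G$-measurable event $\mathcal O=\{\Gamma_k,\Gamma_{k'}\preceq2I\}$, which contains $\mathcal E$.

Since $J\equiv2\pmod4$, the links $k'-1,k',k-1,k$ lie in different matrices. So $v_{k'}$ and $v_k$ are independent Gaussian vectors given $\mathcal G$. On an enlarged probability space, write $v_{k'}=\tilde v+\zeta$, where $\zeta\sim N(0,I/2)$ and $\tilde v,\zeta,v_k$ are independent given $\mathcal G$.

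By \eqref{ideal}, $g$ is a function of $\mathcal G$ and $u_{k'}+\delta u_k$, where $\delta=c_k/c_{k'}$ satisfies $|\delta|\le1/(3K)$. Given $(\mathcal G,\tilde v,v_k)$, the coordinates of $u_{k'}+\delta u_k$ are independent. By Lemma \ref{sparse}(b), they can be generated as follows. Form a set $\mathcal R$ containing every coordinate $a$ with $|\tilde v_a|>M/2$, and each other coordinate independently with probability $\eta$. Outside $\mathcal R$, draw from laws that do not depend on $v_k$. Inside $\mathcal R$, draw coordinate $a$ from a law that depends on $v_k$ only through $v_{k,a}$.

If $|\tilde v_a|>M/2$, then $|v_{k',a}|$ or $|\zeta_a|$ exceeds $M/4$. So $|\mathcal R|$ is bounded by a sum of three binomial variables with success probabilities at most $\eta$, and $\|1_{\mathcal O}|\mathcal R|\|_{L^q}\le C\eta d$.

Given $(\mathcal G,\tilde v,\mathcal R)$, write $\xi_k=\Gamma_k^{1/2}z$ with $z$ standard Gaussian. The coordinates of $v_k$ in $\mathcal R$ are determined by $P_{\mathcal R}z$, for an orthogonal projection $P_{\mathcal R}$ of rank $|\mathcal R|$. Put $\xi^\circ=\Gamma_k^{1/2}(I-P_{\mathcal R})z$. Then $\ov(\xi_k-\xi^\circ)\le C\sqrt\eta$. Moreover, given $(\mathcal G,\tilde v,\mathcal R,g)$, the vector $\xi^\circ$ is centered Gaussian with covariance at most $2I$.

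\emph{Step 2: the effect of the transcript.} Let $Q$ be a thin matrix as in the definition of the overlap, and put $F=1_{\mathcal O}\exp(|Q\xi^\circ|_2^2/8)$. Use the split $k'-1$ at every node $i\neq j$. Let $\E_0$ refer to the experiment in which each $W_i$ is replaced by its noise part, with everything else unchanged.

In that experiment the other nodes see the parameters only through $g$ and $v_0,\dots,v_{k'-1}$. Hence $\Pi_r$ is independent of $\xi^\circ$ given $(\mathcal G,\tilde v,\mathcal R,g)$. The Gaussian moment generating function and thinness give $\E_0F\le e^{\eta d/2}$.

Now condition on everything except the noise parts of the $W_i$, $i\ne j$. The event that the transcript is $\pi$ and that the $W_i$ lie in specified cells is either empty or the product of those cells. Apply Lemma \ref{decomp} to each factor, and sum over transcripts and cells. This gives $\E[1_{\mathcal E}Fe^{-\Lambda}]\le\E_0F$, where
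\[
\Lambda=\sum_{i\ne j}\big\{2|\ip{H_i}{\Delta_i}|+\eta\|\Delta_i\|_F^2/2+\log(Cd^2)\big\}.
\]
For $r=0$ there is no transcript, and we take $\Lambda=0$. By Markov's inequality,
\[
\PP\big(\mathcal E,\ |Q\xi^\circ|_2^2/8>\Lambda+\eta d/2+x\big)\le e^{-x}\qquad(x\ge0).
\]
Since $q\le\eta d$, it follows that
\begin{equation}\label{qx}
\big\|1_{\mathcal E}|Q\xi^\circ|_2\big\|_{L^q}^2\le8\|1_{\mathcal E}\Lambda\|_{L^{q/2}}+C\eta d .
\end{equation}

\emph{Step 3: bounding $\Lambda$.} The matrix $H_i/(3\sqrt d)$ has spectral norm at most one and nuclear norm at most $\eta d$. By the singular value decomposition it equals $Q_1^\T Q_2$ with $Q_1,Q_2$ thin. By \eqref{meas}, these matrices are admissible for the view $(i,k'-1)$ at round $r-1$. Let $\hat a_l\in\R^{4n}$ be node $i$'s vector $a_l$, placed in the block of its color. Then
\[
\ip{H_i}{\Delta_i}=3w\sum_{l\ge k'-1}\ip{Q_1\hat a_l}{Q_2v_{l+1}} .
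\]
Since $a_l=\bar\Xi v_l$ and $\|\bar\Xi\|\le3$ on $\mathcal E$, H\"older's inequality gives
\[
\|1_{\mathcal E}\Lambda\|_{L^{q/2}}\le Cm\ell d\,\{\Phi_{r-1}(k'-1)^2+\eta\}.
\]
Combining this with \eqref{qx} and Step 1 proves the lemma.
\end{proof}

\subsection{Decay Along the Chain}

\begin{lem}\label{rec}
For $J\le k\le D-t-1$ and $0\le r\le R$,
\[
\Phi_r(k+t+1)\le m^{-4}\Phi_r(k)+m\{\Phi_{r-1}(k-J)+\sqrt\eta\}.
\]
\end{lem}

\begin{proof}
Fix a view and put $b_l=\bar Y_lv_{l+1}$. In \eqref{innov}, write each noise matrix as its $Y$ minus its signal, and use the bounds on inner products in $\mathcal E$. For $1\le l\le D$ this gives
\begin{equation}\label{lin}
(1+w^2\rho^2)v_l=w\bar Y_{l-1}^\T a_{l-1}+w\bar\Xi^\T(b_l-wa_l)1_{l<D}+\xi_l+O(\ell\eta\sqrt d),
\end{equation}
where the remainder is bounded in $\ell_2$ on $\mathcal E$.

Let $\psi_l=\ov(a_l)+\ov(b_l)$ for $l<D$, let $\psi_D=0$, and let $\nu_l=\ov(\xi_l)+\ell\eta$. Multiply \eqref{lin} by $\bar\Xi$, and multiply its version at $l+1$ by $\bar Y_l$. For $1\le l<D$ we get
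\[
\ov(a_l)\le C\rho\psi_{l-1}+9w\psi_l+C\nu_l,\qquad
\ov(b_l)\le9w\psi_l+C\rho\psi_{l+1}+C\nu_{l+1}.
\]
Since $18w<1/2$, the terms in $\psi_l$ can be absorbed. For large $L$, the quantities $\Psi_l=\max_{i\ge l}\psi_i$ therefore satisfy
\[
\Psi_l\le L^{-1/4}\Psi_{l-1}+C\max_{i\ge l}\nu_i .
\]
Also $\Psi_k\le6\Phi_r(k)$, and \eqref{lin} gives $\ov(v_l)\le\Psi_{l-1}+C\nu_l$. Hence, for $l\ge k+t+1$,
\[
\ov(v_l)\le6L^{-t/4}\Phi_r(k)+C\max_{i>k}\nu_i .
\]
Now use $L^{-t/4}\le m^{-5}$, Lemma \ref{lem:innov}, and $C\sqrt{m\ell}\le m$.
\end{proof}

\subsection{Completion of the Proof}

Put $x_{r,i}=\Phi_r(i(t+J+1))$ for $0\le i\le2R+1$. Lemma \ref{rec} gives
\[
x_{r,i+1}\le m^{-4}x_{r,i}+m(x_{r-1,i}+\sqrt\eta),\qquad x_{r,0}\le2,\qquad x_{-1,i}=0 .
\]
Induction on $i$ yields $x_{r,i}\le2m^{6r-3i}+m^{2r+2}\sqrt\eta$. In particular, $\Phi_R(D)\le3m^{-3}$.

Let $a=|c_D|/(320K)$. Since $D\le CRT$ and $\log K\le CT$, we have $a\ge e^{-C_0RT/4}\ge m^{-1/4}$ for large $C_0$. We may discard the last $p-d$ coordinates of $\widehat\beta$. Let $\mathcal S$ be the event $|\widehat\beta-\beta^*|_2\le a$.

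On $\mathcal E$, \eqref{reg} gives $|\ip{\beta^*}{v_D}|\ge4a\sqrt d$ and $|v_D|_2\le2\sqrt d$. So on $\mathcal E\cap\mathcal S$ we have $|\widehat\beta|_2\le1$ and $|\ip{\widehat\beta}{v_D}|\ge2a\sqrt d$. The row vector $\widehat\beta^\T/\max(1,|\widehat\beta|_2)$ is thin, and it is a function of $g$, $\Pi_R$ and a view. By Markov's inequality,
\[
\PP_{\rm ideal}(\mathcal S)\le e^{-q}+\Big(\frac{3m^{-3}}{2a}\Big)^q\le2e^{-q}.
\]
The data processing inequality and \eqref{kl} now give
\[
\PP_{\rm true}(\mathcal S)\le\frac{Cm\ell^C+\log2}{m^2-\log2}\le0.05 .
\]
The parameters are regular with probability at least $1/2$. Hence some regular parameter value has $\PP_{\rm true}(\mathcal S)\le0.1$, which proves the theorem. \qed

\begin{thebibliography}{99}\small
\bibitem{AS} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
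\bibitem{BGMNW} M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem{CL} T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 2011.
\bibitem{CLMY} X. Chen, W. Liu, X. Mao and Z. Yang. Distributed high-dimensional regression under a quantile loss function. \emph{JMLR}, 2020.
\bibitem{DBPM} M. Derezi\'nski, B. Bartan, M. Pilanci and M. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. \emph{NeurIPS}, 2020.
\bibitem{DS} E. Dobriban and Y. Sheng. Distributed linear regression by averaging. \emph{Ann. Statist.}, 2021.
\bibitem{dNS} T. d'Orsi, G. Novikov and D. Steurer. Consistent regression when oblivious outliers overwhelm. \emph{ICML}, 2021.
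\bibitem{Eldan} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 2018.
\bibitem{FGW} J. Fan, Y. Guo and K. Wang. Communication-efficient accurate statistical estimation. \emph{JASA}, 2023.
\bibitem{GPW} M. G\"o\"os, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.
\bibitem{JLY} M. Jordan, J. Lee and Y. Yang. Communication-efficient distributed statistical inference. \emph{JASA}, 2019.
\bibitem{KV} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
\bibitem{LLST} J. Lee, Q. Liu, Y. Sun and J. Taylor. Communication-efficient sparse regression. \emph{JMLR}, 2017.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 1999.
\bibitem{LMZ} W. Liu, X. Mao and X. Zhang. Fast and robust sparsity learning over networks: a decentralized surrogate median regression approach. arXiv:2202.05498, 2022.
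\bibitem{MSSC} M. Maros, G. Scutari, Y. Sun and G. Cheng. Decentralized sparse linear regression via gradient-tracking. arXiv:2201.08507.
\bibitem{NW} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 1993.
\bibitem{NLLM} C. Niu, Z. Liao, Z. Ling and M. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. \emph{ICML}, 2025.
\bibitem{RWY} G. Raskutti, M. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{TBZ} K. M. Tan, H. Battey and W.-X. Zhou. Communication-constrained distributed quantile regression with optimal statistical guarantees. \emph{JMLR}, 2022.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WKSZ} J. Wang, M. Kolar, N. Srebro and T. Zhang. Efficient distributed learning with sparsity. \emph{ICML}, 2017.
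\bibitem{YSZ} C. Yang, J. Shi and Z. Zhu. Decentralized sparse quantile regression. arXiv:2611.04612, 2026.
\end{thebibliography}
\end{document}
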